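# Nonparametric density estimation from censored data when the bias can be chosen

Claude

*Autonomous unpublished manuscript*

**Summary.** A lifetime is selected with a known bias function $w$ and is then right-censored. We ask how much of the information destroyed by censoring can be recovered if $w$ may be chosen anew for each observation. For every censoring distribution, we find the exact asymptotic minimax risk on Sobolev classes, optimized over all sequential choices of $w$. It equals Pinsker's risk for $n/d^*$ direct uncensored observations, where $d^*$ is explicit and always smaller than 4, even if follow-up stops before most lifetimes end. A two-stage procedure attains this risk without knowing the smoothness or the censoring distribution. We also obtain the optimal rates for bounded and for monotone bias functions.

*AMS Classification:* 62G07; 62N01; 62L05.

*Keywords.* Adaptive estimation. Biased data. Right-censoring. Optimal design. Exact minimax constant.

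## 1. Introduction

Let $X$ be a lifetime whose probability density function (p.d.f.) $f$ is carried by $A=[0,1]$. In the model of Brunel, Comte and Guilloux (2009), it undergoes two distortions. Selection first replaces $X$ by a variable $X_w$ with p.d.f.
$$f_w=\frac{wf}{\mu_w},\qquad \mu_w=\int wf,$$
where $w$ is known. An independent censoring time $C$, with survival function $\bar G$, then leaves only $Y=X_w\wedge C$ and $\delta=\mathbf 1_{\{X_w\le C\}}$. When $w$ and $\bar G$ are bounded away from zero, these authors obtain adaptive rate-optimal projection estimators. Their penalty is proportional to
$$d(f,w,G)=\mu_w^2\,\mathbb E\Big[\frac{\delta}{w^2(Y)\bar G^2(Y)}\Big]=\mu_w\int\frac{f}{w\bar G}.\tag{1}$$

Both distortions are usually regarded as nuisances. However, selection acts on the true lifetime, including values that censoring will hide. If follow-up stops at time $\tau$, the proportion of survivors still estimates $\int_\tau^1wf/\int_0^1 wf$, and another $w$ gives another such measurement. One may think of an adjustable size-selective device placed before an instrument that saturates. This raises our question: *if the bias can be chosen, how much of the damage done by censoring can it repair?*

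The closest results concern a single fixed bias. Efromovich (2004) for uncensored data, and Efromovich (2001) for unbiased censored data, show that (1) is the coefficient entering the exact minimax risk of Pinsker (1980). The 2004 paper also observes that, without censoring, a bias can only harm estimation over the whole support. The coefficient (1) is infinite for every $w$ when follow-up stops before the end of the support. Several samples with different biases are studied, without censoring, by Vardi (1985) and Gill *et al.* (1988). Sequentially chosen indicator biases form the conditional sampling model of Canonne *et al.* (2015) and Chakraborty *et al.* (2016), and Efromovich (2008) treats sharp sequential design in regression. We know of no earlier minimax theory for choosing the bias under censoring.

We prove that the best attainable coefficient is
$$d^*(f,G)=\max_{1\le s\le2}\Big(\int_0^1 \ell\big(s,\bar G(x)\big)f(x)\,dx\Big)^2,\qquad 
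\ell(s,g)=\begin{cases}s,& s\sqrt g\le1,\\[2pt] \sqrt{2s/\sqrt g-s^2},& s\sqrt g>1.\end{cases}\tag{2}$$
It lies in $[1,4)$. Thus no censoring distribution costs more than a factor 4 in sample size, although the loss is integrated over all of $A$, including any region where no failure can ever be observed. Whenever there is censoring, $d^*$ is strictly smaller than the infimum of (1) over $w$.

Section 2 describes the designs and the classes of densities. Section 3 contains the information inequality behind (2), the lower bound and an adaptive procedure attaining it. Section 4 gives the rates when the bias functions must be bounded or monotone. The proofs are gathered in Section 5.

## 2. Framework

### 2.1. Designs

A *bias function* is a bounded measurable $w\ge0$ on $A$ with $\int w>0$. A *design* chooses the bias function $w_i$ measurably from the first $i-1$ observations and, possibly, an independent randomization. Given this past, $X_{w,i}$ has p.d.f. $f_{w_i}$, and $C_i$ is independent of it with distribution function $G$. We observe
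$$Y_i=X_{w,i}\wedge C_i,\qquad \delta_i=\mathbf 1_{\{X_{w,i}\le C_i\}},\qquad i=1,\dots,n.$$
As usual with biased data, $n$ counts the selected individuals. We put $\bar G(x)=\mathbb P(C\ge x)$. The only standing assumption on censoring is $G(0)=0$.

**Remark 2.1.** Suppose that $C<\tau<1$ almost surely. If $u$ is supported in $(\tau,1)$ and is orthogonal to $1$ and to every bias function used, then $f$ and $f+u$ generate the same observations. Hence no fixed finite family of biases permits consistent estimation on $A$.

### 2.2. Classes of densities and Pinsker's risk

Let $\|\cdot\|$ be the norm of $\mathbb L^2(A)$, let $\varphi_0=1$ and $\varphi_j(x)=\sqrt2\cos(\pi jx)$, and put
$$|u|_\alpha^2=\sum_{j\ge1}(\pi j)^{2\alpha}\langle u,\varphi_j\rangle^2.$$
Fix $\alpha>1/2$, $Q>0$ and a continuous positive p.d.f. $f_0$ on $A$ with $|f_0|_\alpha<\infty$. Since (2) depends on the density, we use local classes of the kind considered by Efromovich (2004):
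$$\mathcal F_n=\big\{f\text{ p.d.f. on }A:\ |f-f_0|_\alpha^2\le Q,\ \|f-f_0\|_\infty\le1/\ln n\big\}.$$
For a set $\mathcal W$ of bias functions, let
$$\mathcal R_n(\mathcal W)=\inf\ \sup_{f\in\mathcal F_n}\mathbb E\|\hat f-f\|^2 .$$
The infimum runs over all designs with values in $\mathcal W$ and all estimators. Both may depend on $(f_0,\alpha,Q,G)$. We write $\mathcal R_n$ when all bias functions are allowed.

For $d>0$, define $N_n(d)$ and $r_n(d)$ by
$$\frac{d\,N_n(d)}{n}\,\frac{\alpha\,(\pi N_n(d))^{2\alpha}}{(\alpha+1)(2\alpha+1)}=Q,\qquad r_n(d)=\frac{\alpha}{\alpha+1}\,\frac{d\,N_n(d)}n.\tag{3}$$
Explicitly,
$$r_n(d)=[(2\alpha+1)Q]^{\frac1{2\alpha+1}}\Big(\frac{\alpha d}{\pi(\alpha+1)n}\Big)^{\frac{2\alpha}{2\alpha+1}},$$
which is Pinsker's risk for $n/d$ direct uncensored observations.

The symbols $O$, $o$, $\lesssim$ and $\asymp$ refer to $n\to\infty$ and are uniform over $\mathcal F_n$. For an integer $K$, we set $z_k=k/K$ and call $I_k=[z_{k-1},z_k)$, $1\le k\le K$, the *cells*.

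## 3. Unrestricted bias functions

### 3.1. An information inequality and the lower bound

The following inequality limits what one censored observation can reveal. It holds for every distribution of the selected lifetime, and therefore for every bias. The Euclidean norm is denoted by $|\cdot|$.

**Proposition 3.1.** *Let $s\in[1,2]$ and let $\Phi:[0,1)\to\mathbb R^p$ be measurable. Assume that $|\Phi|\le\ell(s,\bar G(z_{k-1}))$ on $I_k$ for each $k$, and that $\Phi(x)\perp\Phi(y)$ whenever $x$ and $y$ lie in different cells. Then, for any variable $X$ with values in $[0,1)$ and independent of $C$,*
$$\mathbb E\,\Big|\mathbb E\big[\Phi(X)\mid X\wedge C,\mathbf 1_{\{X\le C\}}\big]-\mathbb E\Phi(X)\Big|^2\le1 .$$

Combined with the van Trees inequality, it gives the lower bound.

**Theorem 3.1.** *For all $f_0,\alpha,Q$ and $G$ as in Section 2, $\ \mathcal R_n\ge(1+o(1))\,r_n(d^*(f_0,G))$.*

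### 3.2. The design and the associated empirical measure

We use biases supported on two intervals: an early *reference cell* and a very short, later *probe*. An individual who outlives the reference cell must belong to the probe, so later censoring is harmless. Failures in the reference cell are used to estimate $f$ there. Comparing two sets by conditioning on their union is a basic tool in Canonne *et al.* (2015). Here the two uses of each observation have to be balanced exactly.

Put $K=\lceil\ln n\rceil$ and $L=K^2$. Write
$$F(J)=\int_Jf,\qquad F_k=F(I_k),\qquad \rho_k=F_k^{-1}\int_{I_k}f\bar G.$$

**First stage.** Draw $\lfloor n/K^2\rfloor$ observations with each of the biases $\mathbf 1_{I_k}$, $1\le k\le K$, and $\mathbf 1_{I_1\cup I_k}$, $2\le k\le K$. We have
$$\begin{aligned}
\mathbb P(Y\ge x)&=\bar G(x)\quad(x\le z_{K-1})&&\text{for }w=\mathbf 1_{I_K},\\
\mathbb P(\delta=1)&=\rho_k&&\text{for }w=\mathbf 1_{I_k},\\
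\mathbb P(Y\ge z_1)&=\bar G(z_1)F_k/(F_1+F_k)&&\text{for }w=\mathbf 1_{I_1\cup I_k}.
\end{aligned}\tag{4}$$
Substituting frequencies and imposing $\sum\tilde F_k=1$ gives estimators $\tilde G$, $\tilde\rho_k$, $\tilde F_k$ of $\bar G$, $\rho_k$, $F_k$. Let $\tilde f=\sum K\tilde F_k\mathbf 1_{I_k}$. If some $\tilde F_k$ is not positive, or if any quantity in the construction is undefined, the final estimator is set equal to 1.

**Allocation.** Put $g_k=\tilde G(z_k)/\tilde G(z_1)$ for $k<K$ and $g_K=0$. Let $s$ maximize
$$\Lambda(s)=\sum_k\tilde F_k\,\ell(s,g_k)$$
on $[1,2]$, and write $a_k=s\sqrt{g_k}-1$ and $\ell_k=\ell(s,g_k)$.

The derivative of $\ell(\cdot,g_k)$ equals $1$ where $a_k<0$ and $-a_k/\sqrt{1-a_k^2}$ where $a_k>0$. Since $g_1=1$ and $g_K=0$, the maximizer lies in $(1,2)$. The one-sided derivatives at that point give
$$\sum_{a_k<0}\tilde F_k\ \le\ \sum_{a_k>0}\frac{\tilde F_ka_k}{\sqrt{1-a_k^2}}\ \le\ \sum_{a_k\le0}\tilde F_k .$$
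The sequence $(a_k)$ is nonincreasing. We can therefore choose $1\le k^*<K$ such that $a_k\ge0$ for $k\le k^*$, $a_k\le0$ for $k>k^*$, and
$$0\le\sum_{k\le k^*}\frac{\tilde F_ka_k}{\sqrt{1-a_k^2}}-\sum_{k>k^*}\tilde F_k\le\max_k\tilde F_k.\tag{5}$$
The reference cells are $I_1,\dots,I_{k^*}$.

**Second stage.** Given a budget of $n'$ observations, set, for $k\le k^*$,
$$\tilde\Gamma=\sum_{l\le k^*}\frac{s\tilde F_l}{\sqrt{1-a_l^2}},\qquad n_k=\Big\lfloor\frac{n'}{L\tilde\Gamma}\,\frac{s\tilde F_k}{\sqrt{1-a_k^2}}\Big\rfloor,\qquad \vartheta=\frac{\sum_{l>k^*}\tilde F_l}{\sum_{l\le k^*}n_la_l}.\tag{6}$$
Cell $I_k$ receives $n_k$ batches of $L$ observations. Each of these batches is given an interval $J$, its probe, with $\int_J\tilde f=\vartheta a_k$. The probe is empty if $a_k=0$. By the definition of $\vartheta$, we can and do choose the probes so that they partition $[z_{k^*},1)$. A batch is drawn with the bias
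$$w=\mathbf 1_{I_k}/\tilde F_k+\mathbf 1_J/\vartheta .$$

In this batch, let $U_J$ count the observations with $\delta=1$ and $Y\in I_k$, and let $V_J$ count those with $Y\ge z_k$. The mass of the probe is estimated by
$$\hat F(J)=\frac{\vartheta\tilde\rho_k}{\tilde G(z_k)}\,\frac{V_J}{U_J+1}.$$
Let $Y_{k,1},\dots,Y_{k,T_k}$ be all the failures observed in $I_k$ in its $n_k$ batches. For bounded $t$, define
$$Z(t)=\sum_{k\le k^*,\,T_k>0}\frac{\tilde\rho_k\tilde F_k}{T_k}\sum_{i=1}^{T_k}\frac{t(Y_{k,i})}{\tilde G(Y_{k,i})}+\sum_{J\ne\emptyset}\frac{\hat F(J)}{|J|}\int_Jt .\tag{7}$$

**Lemma 3.1.** *Let $n/K\le n'\le n$. There is a first-stage event $\Omega$, with $\mathbb P(\Omega^c)=O(n^{-2})$, on which the following holds conditionally on the first stage. For all bounded $t$,*
$$\mathbb EZ(t)=\langle t,f+\Delta\rangle,\qquad \operatorname{Var}Z(t)\le\frac1{n'}\int t^2\sigma^2 .$$
*Here $\|\Delta\|=O(K^2/\sqrt n)$. The function $\sigma^2$ is $O(1)$, is constant on each cell, and satisfies $\int\sigma^2=d^*(f_0,G)+o(1)$. All these bounds are uniform on $\Omega$.*

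### 3.3. Automatic selection and risk bound

Run the second stage twice independently, with budgets $n-3\lceil n/K\rceil$ and $\lceil n/K\rceil$, to obtain $Z$ and $Z'$. At most $n$ observations are used in all. Let $\mathcal M_n$ be the set of pairs $m=(\beta,D)$ with $\beta\in\{1/K,2/K,\dots,K\}$ and $D\in\{(1+1/K)^i:i\ge0\}$, $D\le n$. Define
$$\hat f_m=\sum_{j\le K}Z(\varphi_j)\varphi_j+\sum_{j>K}\big(1-(j/D)^\beta\big)_+Z(\varphi_j)\varphi_j .$$
We select
$$\hat m=\arg\min_{m\in\mathcal M_n}\gamma_n(\hat f_m),\qquad \gamma_n(t)=\|t\|^2-2Z'(t),$$
and let $\check f$ be $\hat f_{\hat m}$ truncated to $[0,K]$. Neither the design nor $\check f$ uses $f_0$, $\alpha$, $Q$ or $G$.

**Theorem 3.2.** *For all $f_0,\alpha,Q$ and $G$ as in Section 2,*
$$\sup_{f\in\mathcal F_n}\mathbb E\|\check f-f\|^2\le(1+o(1))\,r_n(d^*(f_0,G)).$$

**Corollary 3.1.** *With $d^*=d^*(f_0,G)$, we have $\mathcal R_n\sim r_n(d^*)$ and $1\le d^*<4$. Unless $\bar G=1$ on $[0,1)$, every bias function $w$ satisfies*
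$$d^*<\Big(\int f_0/\sqrt{\bar G}\Big)^2\le d(f_0,w,G).\tag{8}$$

Indeed, $\ell(1,g)=1$, $\ell(s,g)\le\min(2,g^{-1/2})$ and $\bar G(0+)=1$, which gives $1\le d^*<4$. The equality $\ell(s,g)=g^{-1/2}$ holds only for $g=s^{-2}$, which gives the first inequality in (8). The second is the Cauchy–Schwarz inequality.

**Remark 3.1.** The biases may be required to be bounded away from zero. Adding $n^{-3}$ to each of them changes the law of the data by $O(K/n^2)$ in total variation. The loss is at most $K^2$, so Theorem 3.2 is unaffected.

### 3.4. Examples

a) *No censoring.* Here $d^*=1$, so no sequential choice of biases improves on direct sampling.

b) *Fixed end of follow-up.* Let $C=\tau<1$ and $p=\int_\tau^1f$. Writing $s=1+\cos\phi$ in (2) gives
$$d^*=\Big(p+\sqrt{p^2+(1-p)^2}\Big)^2 .$$
If half of the population outlives the study, then $d^*\approx1.46$, whereas no fixed bias allows consistent estimation. Letting $p\to1$ shows that the bound 4 cannot be lowered.

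c) *Uniform lifetime and censoring on $[0,1]$.* The coefficient (1) is infinite for $w=1$, and its infimum over $w$ is 4. On the other hand,
$$d^*=\max_{0\le b\le1}\Big(\frac{1+b\sqrt{1-b^2}+\arcsin b}{1+b}\Big)^2\approx1.79 .$$

## 4. The case of bounded or monotone bias functions

The biases of Section 3 are very concentrated. Brunel *et al.* (2009) assume instead that $w$ is bounded above and below, which after rescaling means that it belongs to $\mathcal W_R=\{w:1\le w\le R\}$. The length and power biases of their simulations belong to the set $\mathcal W^\uparrow$ of nondecreasing bias functions. Both classes still allow estimation beyond the end of follow-up at a polynomial rate.

**Theorem 4.1.** *Let $R_0>1$ and assume that $\bar G(\tau)=0$ for some $\tau<1$. Then, uniformly in $R\ge R_0$,*
$$\mathcal R_n(\mathcal W_R)\asymp n^{-\frac{2\alpha}{2\alpha+1}}+(nR)^{-\frac{2\alpha}{2\alpha+2}},\qquad \mathcal R_n(\mathcal W^\uparrow)\asymp\mathcal R_n(\mathcal W^\uparrow\cap\mathcal W_{R_0})\asymp n^{-\frac{2\alpha}{2\alpha+3}} .$$
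*The upper bounds hold for every $G$ and are attained by nonsequential designs.*

Thus, under such censoring, the uncensored rate is recovered if and only if $R\gtrsim n^{1/(2\alpha+1)}$. The procedures used here depend on $\alpha$ and on a positive time at which $\bar G>0$. We claim neither adaptation nor exact constants in this section.

**Remark 4.1.** The first rate also appears in a different problem, density estimation from messages of $\log_2R$ bits; see Acharya *et al.* (2021). Our proof borrows two devices from work on communication and privacy constraints: bounding the trace of the Fisher information (Barnes *et al.*, 2020), and using Hadamard matrices on blocks (Acharya *et al.*, 2019).

## 5. Proofs

### 5.1. Proof of Proposition 3.1

We start from a martingale decomposition, in the spirit of Efron and Johnstone (1990). Let $V$ denote the quantity to be bounded, and put
$$M_k=\mathbb E[\Phi(X)\mid X\wedge z_k],\qquad g_k=\bar G(z_{k-1}),\qquad k_C=\max\{k\le K:C\ge z_{k-1}\}.$$
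The censored observation is a function of $(C,X\wedge z_{k_C})$. Jensen's inequality and independence give
$$V\le\mathbb E|M_{k_C}-M_0|^2=\sum_{k=1}^Kg_k\,\mathbb E|M_k-M_{k-1}|^2 .$$
Replacing $g_k$ by $g_k\vee s^{-2}$ can only increase this sum and leaves $\ell(s,g_k)$ unchanged. After this replacement, $a_k=s\sqrt{g_k}-1$ lies in $[0,1]$ and $g_k\,\ell^2(s,g_k)=1-a_k^2$.

Let $S_k=\mathbb P(X\ge z_{k-1})$, $\nu_k=S_k-S_{k+1}$ and $m_k=|\mathbb E[\Phi(X)\mid X\ge z_{k-1}]|$, with $m_k=0$ if $S_k=0$. We have
$$\mathbb E|M_k-M_{k-1}|^2=\mathbb E\big[|\Phi(X)|^2\mathbf 1_{I_k}(X)\big]+S_{k+1}m_{k+1}^2-S_km_k^2,$$
and hence
$$V\le\sum_k\nu_k(1-a_k^2)+\sum_kg_k\big(S_{k+1}m_{k+1}^2-S_km_k^2\big).\tag{9}$$
Since $\ell\le s$, we have $m_k\le s$. The vectors $\mathbb E[\Phi(X)\mathbf 1_{I_k}(X)]$ are mutually orthogonal, so
$$S_{k+1}m_{k+1}\le S_km_k.\tag{10}$$

Define
$$h_k(m)=(\sqrt{g_k}\,m-a_k)_+^2=\big(1-\sqrt{g_k}\,(s-m)\big)_+^2 .$$
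For every $m\ge0$,
$$g_km^2=h_k(m)+\max_{0\le b\le a_k}\big(2b\sqrt{g_k}\,m-b^2\big).$$
Take the maximizer $b$ for $m=m_{k+1}$, and use the same $b$ to bound $g_km_k^2$ from below. Together with (10), this gives
$$\begin{aligned}g_k\big(S_{k+1}m_{k+1}^2-S_km_k^2\big)&\le S_{k+1}h_k(m_{k+1})-S_kh_k(m_k)+2b\sqrt{g_k}\,(S_{k+1}m_{k+1}-S_km_k)+b^2\nu_k\\&\le S_{k+1}h_k(m_{k+1})-S_kh_k(m_k)+a_k^2\nu_k .\end{aligned}$$
Because $(g_k)$ is nonincreasing, $h_k\le h_{k+1}$ on $[0,s]$. Since $S_{K+1}=0$, the terms involving $h_k$ have a sum at most $-S_1h_1(m_1)\le0$. Inserting this in (9) yields $V\le\sum_k\nu_k=1$. □

### 5.2. Proof of Theorem 3.1

Put $\mathcal I_{f,w}(\psi)=\operatorname{Var}\big(\mathbb E[(\psi/f)(X_w)\mid Y,\delta]\big)$, computed under $(f,w)$.

**Lemma 5.1.** *Let $f_\theta=f_0+\sum_\lambda\theta_\lambda\psi_\lambda$ be a finite sum, where the $\psi_\lambda$ are bounded and have integral zero. Let the $\theta_\lambda$ be independent, with compactly supported $C^1$ densities of Fisher informations $\mathcal J_\lambda$, and assume that $f_\theta$ is bounded away from zero. Let $(e_\lambda)$ be orthonormal with $\langle\psi_\lambda,e_\lambda\rangle\ge b>0$. Then, for every design with values in $\mathcal W$, every estimator and all real $y_\lambda$,*
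$$\mathbb E\|\hat f-f_\theta\|^2\ge b^2\Big[\sum_\lambda\big(2y_\lambda-y_\lambda^2\mathcal J_\lambda\big)-n\sup_{\theta,\ w\in\mathcal W}\sum_\lambda y_\lambda^2\,\mathcal I_{f_\theta,w}(\psi_\lambda)\Big].\tag{11}$$

*Proof.* For a given $w$, the likelihood ratio of one observation with respect to $f_0$ is
$$\mathbb E_{f_0}[(f_\theta/f_0)(X_w)\mid Y,\delta]\big/\mathbb E_{f_0}[(f_\theta/f_0)(X_w)].$$
It is smooth in $\theta$, uniformly in $w$. Its score for $\theta_\lambda$ is $\mathbb E_{f_\theta}[(\psi_\lambda/f_\theta)(X_w)\mid Y,\delta]$ minus its mean. Successive scores are martingale differences, so the prior mean of the total information on $\theta_\lambda$ is $\bar{\mathcal I}_\lambda=\mathbb E\sum_i\mathcal I_{f_\theta,w_i}(\psi_\lambda)$.

For a scalar parameter with prior information $\mathcal J$, the van Trees inequality (Gill and Levit, 1995) states that $\mathbb E(T-\Psi(\theta))^2\ge(\mathbb E\Psi'(\theta))^2/(\mathbb E\mathcal I(\theta)+\mathcal J)$. Apply it to $\theta_\lambda$ given the other coordinates, and then use Jensen's inequality. This gives
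$$\mathbb E\langle\hat f-f_\theta,e_\lambda\rangle^2\ge b^2/(\bar{\mathcal I}_\lambda+\mathcal J_\lambda).$$
We conclude with Bessel's inequality and $1/x\ge2y-y^2x$ for $x>0$. □

We also use the following consequence of Hölder's inequality. For $u\in C_c^\infty(0,1)$ and an integer $q>\alpha$,
$$|u|_\alpha\le\|u\|^{1-\alpha/q}\,\|u^{(q)}\|^{\alpha/q}.\tag{12}$$

*The prior.* We use a cellwise Pinsker prior, as in Efromovich (2004). Fix $s\in[1,2)$, $K\ge1$ and $\varepsilon\in(0,1/2)$, all independent of $n$. Put
$$f_k=\inf_{I_k}f_0,\qquad \ell_k=\ell(s,\bar G(z_{k-1}))>0,\qquad \Gamma=\frac1K\sum_kf_k\ell_k,\qquad N=(1-\varepsilon)N_n(\Gamma^2).$$
Let $\lambda=(k,j,\pm)$, where $j$ ranges over the integers with $\xi_j=2jK/N\in[\varepsilon,1-\varepsilon]$. According to the sign, $e_\lambda$ equals $\sqrt{2K}\cos(\pi N\xi_jx)$ or $\sqrt{2K}\sin(\pi N\xi_jx)$ on $I_k$, and it vanishes elsewhere.

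Choose a smooth $\chi_k$, compactly supported in the interior of $I_k$, with $0\le\chi_k\le1$ and $K\int\chi_k\ge1-\varepsilon$. Set
$$\psi_\lambda=-(\pi N\xi_j)^{-2}(\chi_ke_\lambda')'=\chi_ke_\lambda+O(1/N).$$
Then $\int\psi_\lambda=0$ and $\langle\psi_\lambda,e_\lambda\rangle\ge1-2\varepsilon-o(1)$. Leibniz's rule, Parseval's identity on each cell and (12) give, for all real $c_\lambda$,
$$|\psi_\lambda|_\alpha\le(1+o(1))(\pi N\xi_j)^\alpha,\qquad\Big|\sum c_\lambda\psi_\lambda\Big|_\alpha^2\lesssim N^{2\alpha}\sum c_\lambda^2.\tag{13}$$

Let $\omega(\xi)=1-\xi^\alpha$ and
$$y_\lambda=\frac{f_k\ell_k\Gamma}{n}\,\omega(\xi_j),\qquad\theta_\lambda=\big(y_\lambda\xi_j^{-\alpha}\big)^{1/2}\zeta_\lambda .$$
The $\zeta_\lambda$ are i.i.d. and symmetric with variance 1, and have a compactly supported $C^1$ density of Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled Gaussian has these properties. For continuous positive $h$, Riemann sums give
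$$\sum_\lambda y_\lambda h(\xi_j)\sim\frac{\Gamma^2N}n\int_\varepsilon^{1-\varepsilon}\omega h.\tag{14}$$

*The prior concentrates on $\mathcal F_n$.* First, $\|f_\theta-f_0\|_\infty\lesssim N/\sqrt n=o(1/\ln n)$, since $\alpha>1/2$. Next, (13), (14) and (3) give
$$\mathbb E|f_\theta-f_0|_\alpha^2\le(1+o(1))\frac{\Gamma^2N}n(\pi N)^{2\alpha}\int_0^1\xi^\alpha(1-\xi^\alpha)\,d\xi=(1-\varepsilon)^{2\alpha+1}Q+o(1).$$
The variable $|f_\theta-f_0|_\alpha^2$ is a quadratic form in $O(N)$ bounded independent centered variables $\zeta_\lambda$. By (13), its matrix has operator norm $O(N^{2\alpha}/n)=O(1/N)$. Its variance is therefore $O(1/N)$, and $\mathbb P(f_\theta\in\mathcal F_n)\to1$.

All the $f_\theta$ lie in an $\mathbb L^2$ ball of radius $O(\sqrt{N/n})$, and projecting an estimator onto this ball does not increase its loss at any $f_\theta$. Hence $\mathcal R_n$ is at least the minimal Bayes risk minus $o(N/n)$.

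*The Bayes risk.* Let $\Phi=(y_\lambda\psi_\lambda/f_\theta)_\lambda$. Its values on different cells are orthogonal. Since $\cos^2+\sin^2=1$, on $I_k$ we have
$$|\Phi|^2\le(1+o(1))\frac{\ell_k^2\Gamma^2}{n^2}\,2K\sum_j\omega^2(\xi_j)=(1+o(1))\,\ell_k^2\,\frac{\Gamma^2N}{n^2}\int_\varepsilon^{1-\varepsilon}\omega^2 .$$
Proposition 3.1, applied to a multiple of $\Phi$, shows that
$$n\sup_{\theta,w}\sum_\lambda y_\lambda^2\,\mathcal I_{f_\theta,w}(\psi_\lambda)\le(1+o(1))\frac{\Gamma^2N}n\int_\varepsilon^{1-\varepsilon}\omega^2 .$$
On the other hand,
$$2y_\lambda-y_\lambda^2\mathcal J_\lambda\ge y_\lambda\big(2-(1+\varepsilon)\xi_j^\alpha\big)\ge y_\lambda\big(1-\varepsilon+\omega(\xi_j)\big).$$
By (14), the terms in $\omega^2$ cancel in (11), and we obtain
$$\mathcal R_n\ge\big((1-2\varepsilon)^2(1-\varepsilon)-o(1)\big)\frac{\Gamma^2N}n\int_\varepsilon^{1-\varepsilon}\omega .$$
Letting $\varepsilon\to0$ gives $\liminf\mathcal R_n/r_n(\Gamma^2)\ge1$. As $K\to\infty$, dominated convergence gives $\Gamma\to\int f_0\,\ell(s,\bar G)$. Finally take the supremum over $s\in[1,2)$, using the continuity of $\ell$ on $[1,2]\times[0,1]$. □

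### 5.3. Proof of Lemma 3.1

*The first stage.* Let $\eta=K^2/\sqrt n$, and let $\Omega$ be the event that all the frequencies used in (4) are within $\eta$ of their means, uniformly in $x$. The Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities give $\mathbb P(\Omega^c)\lesssim Ke^{-K^2}$. From now on we condition on a first stage in $\Omega$.

Since $\bar G(z_1)\to1$ and $F_k\asymp1/K$, we have $\tilde F_k/F_k=1+O(\eta)$. Hence $\tilde f\to f_0$ and $\tilde f/f\to1$ uniformly. The step function with values $g_k$ converges to $\bar G$ almost everywhere on $A$, and $\ell$ is uniformly continuous. Therefore $\max\Lambda\to\sqrt{d^*}$, where $d^*=d^*(f_0,G)$.

For $k\le k^*$,
$$\ell_k=\frac{\sqrt{1-a_k^2}}{\sqrt{g_k}}=\frac{s(1-a_k)}{\sqrt{1-a_k^2}},\tag{15}$$
while $\ell_k=s$ for $k>k^*$. So (5) gives $0\le\tilde\Gamma-\Lambda(s)\le2\max\tilde F_k$, and $\tilde\Gamma\to\sqrt{d^*}$.

For $k\le k^*$ we have $g_k\ge1/4$. Consequently $\bar G(z_k)\sim g_k$ and $\tilde\rho_k/\rho_k=1+O(\eta)$, and $\tilde G/\bar G=1+O(\eta)$ on $[0,z_{k^*}]$. Also $n_k\gtrsim n/K^4$, so rounding in (6) has a negligible relative effect. By (5),
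$$\vartheta\le(1+o(1))\frac{L\tilde\Gamma}{n's}.\tag{16}$$

*The probes.* Consider a batch with reference cell $I_k$ and probe $J$. Then $\mu_w\sim1+a_k$, and the events counted by $U=U_J$ and $V=V_J$ have probabilities
$$p=\frac{\rho_kF_k}{\tilde F_k\mu_w}\ge(1+o(1))\frac{g_k}{1+a_k},\qquad q=\frac{\bar G(z_k)F(J)}{\vartheta\mu_w}=(1+o(1))\frac{g_ka_k}{1+a_k}.$$
In particular $p\ge1/9$ for large $n$. Suppose that $J\ne\emptyset$ and put $r=q/p$. If $U'$ is binomial with parameters $L-1$ and $p$, then $\mathbb E[Vh(U)]=Lq\,\mathbb Eh(U')$ for any function $h$. It follows that
$$\mathbb E\frac V{U+1}=r\big(1-(1-p)^L\big),\qquad\text{so that}\qquad\mathbb E\hat F(J)=F(J)(1+O(\eta)).\tag{17}$$

For the variance, write
$$\frac V{U+1}-r=\frac{V-rU-r}{U+1},\qquad\mathbb E(V-rU-r)^2=Lq(1+r)+r^2 .$$
Fix $\varepsilon\in(0,1)$. On $\{U\ge(1-\varepsilon)Lp\}$, bound the denominator from below by $(1-\varepsilon)Lp$. On the complement, the squared error is at most $LV+r^2$. By the identity above and Hoeffding's inequality, this complement contributes $O(qL^2e^{-c_\varepsilon L})=o(q/L)$, with $c_\varepsilon>0$. Since $\varepsilon$ is arbitrary,
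$$\operatorname{Var}\frac V{U+1}\le(1+o(1))\frac{r^2}L\Big(\frac1p+\frac1q\Big),$$
uniformly in $q$. Up to a factor $1+o(1)$, the sum $1/p+1/q$ is at most $(1+a_k)^2/(g_ka_k)=s^2/a_k$. Using $F(J)\sim\vartheta a_k$ and (16), we get
$$\operatorname{Var}\hat F(J)\le(1+o(1))\frac{F(J)^2s^2}{La_k}\le(1+o(1))\frac{s\tilde\Gamma}{n'}F(J).$$

The batches are independent. The probes have length $O(K^3/n)$, so $f$ varies by a factor $1+o(1)$ on each of them. By Jensen's inequality, the second sum in (7) thus has variance at most
$$(1+o(1))\frac{s\tilde\Gamma}{n'}\int_{z_{k^*}}^1t^2\tilde f.\tag{18}$$

*The reference cells.* Given all the counts, the $Y_{k,i}$ are independent, with p.d.f. $f\bar G/(\rho_kF_k)$ on $I_k$. On $\{T_k>0\}$, the $k$-th term of (7) therefore has conditional mean
$$\int_{I_k}tf\,\frac{\tilde\rho_k\tilde F_k\bar G}{\rho_kF_k\tilde G},\tag{19}$$
which does not depend on the counts. Its conditional variance is at most
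$$(1+o(1))\frac{\rho_kF_k}{T_k\,g_k}\int_{I_k}t^2f .$$
The count $T_k$ is a sum of independent Bernoulli variables, and $\mathbb ET_k\sim n_kL\rho_k/(1+a_k)\gtrsim n/K^2$. Chernoff's bound gives $\mathbb E[T_k^{-1}\mathbf 1_{\{T_k>0\}}]\le(1+o(1))/\mathbb ET_k$. By (6) and (15), the expected conditional variance is at most
$$(1+o(1))\frac{F_k(1+a_k)}{n_kLg_k}\int_{I_k}t^2f=(1+o(1))\frac{\ell_k\tilde\Gamma}{n'}\int_{I_k}t^2\tilde f.\tag{20}$$

*Conclusion.* Decompose $\operatorname{Var}Z(t)$ by conditioning on the counts. The indicators $\mathbf 1_{\{T_k>0\}}$ multiplying (19) contribute a standard deviation $o(\|t\|/n)$, because $\mathbb P(T_k=0)\le e^{-\mathbb ET_k}$. Thus (18) and (20) give the variance bound with $\sigma^2=\tilde\Gamma\ell_k\tilde f+o(1)$ on $I_k$. Its integral is $\tilde\Gamma\Lambda(s)+o(1)=d^*+o(1)$.

By (17) and (19), $\|\Delta\|\lesssim\eta+\|f-\Pi f\|$, where $\Pi$ averages a function over each probe and leaves it unchanged on the reference cells. Let $h=O(K^3/n)$ be the largest length of a probe. Split the cosine series of $f$ at $j=1/h$ and apply Poincaré's inequality on each probe to the low-frequency part. This gives $\|f-\Pi f\|\lesssim h^{\alpha\wedge1}$, which is $o(\eta)$ since $\alpha>1/2$. □

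### 5.4. Proof of Theorem 3.2

The event $\Omega^c$ contributes $O(K^2/n^2)$ to the risk, and for large $n$ truncation can only reduce the loss. It is therefore enough to study $\hat f_{\hat m}$ conditionally on a first stage in $\Omega$.

Let $W$ be the maximum of $|Z'(t)-\langle t,f\rangle|$ over the nonzero differences $\hat f_m-\hat f_{m'}$ normalized to have norm 1. For every $m$, the definition of $\hat m$ gives
$$\|\hat f_{\hat m}-f\|^2\le\|\hat f_m-f\|^2+2W\big(\|\hat f_{\hat m}-f\|+\|\hat f_m-f\|\big).$$
Hence $\|\hat f_{\hat m}-f\|\le\|\hat f_m-f\|+2W$. Since $Z'$ is independent of $Z$ and $|\mathcal M_n|\lesssim K^4$, Lemma 3.1 gives
$$\mathbb EW^2\lesssim K^8\cdot K^4/n=o(r_n(d^*)).$$

It remains to exhibit a good $m$. Let $N=N_n(d^*)$, and take $m=(\beta,D)$ with $\alpha\le\beta\le\alpha+1/K$ and $D\sim N$. We have $\min(1,(j/D)^\beta)\le(j/D)^\alpha$, and the terms $j>K$ of $|f_0|_\alpha^2$ have a sum tending to zero. Therefore
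$$\|\mathbb E\hat f_m-f\|\le(\sqrt Q+o(1))(\pi N)^{-\alpha}+\|\Delta\| .$$
The function $\sigma^2$ is bounded and has $K$ steps, so $\int\sigma^2\varphi_j^2=\int\sigma^2+O(K/j)$ for $j\ge1$. Summing the variances, we find
$$\mathbb E\|\hat f_m-f\|^2\le(1+o(1))\Big[Q(\pi N)^{-2\alpha}+\frac{d^*N}n\int_0^1(1-\xi^\alpha)^2d\xi\Big].$$
The integral equals $2\alpha^2/((\alpha+1)(2\alpha+1))$. By (3), the bracket is $r_n(d^*)$. □

### 5.5. Proof of Theorem 4.1

Let $D$ be a power of two, and define $\kappa$, as follows:

- in the bounded case, $D\asymp(nR)^{1/(2\alpha+2)}\wedge n^{1/(2\alpha+1)}$ and $\kappa=R\wedge D$;
- in the monotone case, $D\asymp n^{1/(2\alpha+3)}$ and $\kappa=1/D$.

In both cases $n\kappa\asymp D^{2\alpha+2}$, and the announced rate is of order $D^{-2\alpha}$.

*Lower bounds.* Let $\tau'=(1+\tau)/2$ and cut $[\tau,\tau']$ into $D$ equal intervals. On each of them, place a rescaled copy $\psi_\lambda=e_\lambda$, of norm 1, of a fixed smooth compactly supported function with integral zero. Take $\theta_\lambda=cD^{-\alpha-1/2}\zeta_\lambda$, with $\zeta_\lambda$ as in Section 5.2. By (12), if $c$ is small then every $f_\theta$ belongs to $\mathcal F_n$ for large $n$. Moreover $\mathcal J_\lambda\lesssim D^{2\alpha+1}$.

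The observation is a function of $(C,X_w\wedge\tau)$, and
$$\mathbb E\big[(\psi_\lambda/f_\theta)(X_w)\mid X_w\wedge\tau\big]=\mathbf 1_{\{X_w\ge\tau\}}\frac{\langle w,\psi_\lambda\rangle}{\int_\tau^1wf_\theta}.$$
With $\bar w=\int_\tau^1w$, it follows that $\mathcal I_{f_\theta,w}(\psi_\lambda)\lesssim\langle w,\psi_\lambda\rangle^2/\bar w^2$. We bound $\Sigma=\sum_\lambda\langle w,\psi_\lambda\rangle^2$ in three ways.

- For any $w$, we have $\Sigma\lesssim D\bar w^2$, because the supports are disjoint and $\|\psi_\lambda\|_\infty\lesssim\sqrt D$.
- For $w\in\mathcal W_R$, Bessel's inequality gives $\Sigma\le\int_\tau^1w^2\le R\bar w\lesssim R\bar w^2$.
- For $w\in\mathcal W^\uparrow$, $|\langle w,\psi_\lambda\rangle|$ is at most $D^{-1/2}$ times the increment of $w$ on the corresponding interval. Hence $\Sigma\le w(\tau')^2/D\lesssim\bar w^2/D$.

In both cases $\sum_\lambda\mathcal I_{f_\theta,w}(\psi_\lambda)\lesssim\kappa$. Applying (11) with $y_\lambda=c'D^{-2\alpha-1}$ and $c'$ small gives a risk of order at least $D^{-2\alpha}$.

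*Upper bounds.* Fix $a=2^{-i}$ with $\bar G(a)>0$, and call $[0,a/2)$ and $[a/2,a)$ the two *windows*. Let $B$ be a power of two with $2/a\le B\le D$. We take $B\asymp R\wedge D$ in the bounded case and $B=D$ in the monotone case.

Consider the space of piecewise polynomials of degree at most $\lceil\alpha\rceil$ on the regular partition of $A$ into $D$ intervals, and group these intervals into $B$ consecutive blocks. For each block and each degree, combine the $D/B$ normalized Legendre polynomials by an orthogonal Hadamard matrix. This produces an orthonormal basis $(\psi_\lambda)$ of size $O(D)$. Each element is supported on one block and satisfies $\|\psi_\lambda\|_\infty\lesssim\sqrt B$.

Write $\psi_\lambda=u_\lambda^+-u_\lambda^-$. In the bounded case, $u_\lambda^\pm$ are the positive and negative parts. In the monotone case, they are the positive and negative variations of $\psi_\lambda$ extended by zero; these are nondecreasing and $O(\sqrt D)$. Set
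$$w_\lambda^\pm=1+c_0\sqrt\kappa\,u_\lambda^\pm .$$
For $c_0$ small, these biases belong to $\mathcal W_R$ in the first case and to $\mathcal W^\uparrow\cap\mathcal W_{R_0}$ in the second. They satisfy $\mu_{w_\lambda^\pm}\asymp1$ and
$$\mu_{w_\lambda^+}-\mu_{w_\lambda^-}=c_0\sqrt\kappa\,\langle f,\psi_\lambda\rangle.\tag{21}$$

A block meets at most one window. Each $w=w_\lambda^\pm$ is therefore equal to a known constant $v\asymp1$ on some window $H$. For the event $E=\{\delta=1,\ Y\in H\}$, we get
$$\mu_w=v\,\mathbb P_1(E)/\mathbb P_w(E),$$
where the subscript indicates the bias. Both probabilities are bounded away from zero.

Draw the same number of observations, of order $n/D$, with each bias $w_\lambda^\pm$ and with the bias 1. Estimate $\mu_w$ by $v$ times the ratio of the two counts of $E$, adding 1 to the denominator. Splitting according to whether the denominator exceeds half its mean, as in Section 5.3, shows that the mean squared error is $O(D/n)$.

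By (21), each coefficient $\langle f,\psi_\lambda\rangle$ is then estimated with mean squared error $O(D/(n\kappa))$. The class $\mathcal F_n$ is bounded in the Besov space $\mathcal B^\alpha_{2,\infty}(A)$, so the $\mathbb L^2$ error of the piecewise polynomial projection is $O(D^{-\alpha})$ (DeVore and Lorentz, 1993). The resulting projection estimator has risk
$$O\Big(D^{-2\alpha}+\frac{D^2}{n\kappa}\Big)=O(D^{-2\alpha}).\qquad\square$$

## References

Acharya, J., Canonne, C.L., Singh, A.V. and Tyagi, H. (2021). Optimal rates for nonparametric density estimation under communication constraints. arXiv:2107.10078.

Acharya, J., Sun, Z. and Zhang, H. (2019). Hadamard response: estimating distributions privately, efficiently, and with little communication. *Proc. AISTATS*, PMLR **89**.

Barnes, L.P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21**.

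Brunel, E., Comte, F. and Guilloux, A. (2009). Nonparametric density estimation in presence of bias and censoring. *Test* **18**, 166-194.

Canonne, C.L., Ron, D. and Servedio, R.A. (2015). Testing probability distributions using conditional samples. *SIAM J. Comput.* **44**, 540-616.

Chakraborty, S., Fischer, E., Goldhirsh, Y. and Matsliah, A. (2016). On the power of conditional samples in distribution testing. *SIAM J. Comput.* **45**, 1261-1296.

DeVore, R.A. and Lorentz, G.G. (1993). *Constructive approximation.* Springer-Verlag.

Efromovich, S. (2001). Density estimation under random censorship and order restrictions: from asymptotic to small samples. *J. Amer. Statist. Assoc.* **96**, 667-684.

Efromovich, S. (2004). Density estimation for biased data. *Ann. Statist.* **32**, 1137-1161.

Efromovich, S. (2008). Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.* **35**, 266-285.

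Efron, B. and Johnstone, I.M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18**, 38-62.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Gill, R.D., Vardi, Y. and Wellner, J.A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16**, 1069-1112.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120-133.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* **13**, 178-203.
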